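# A SHORT PROOF OF THE STRONG CONVERGENCE OF AN INERTIAL SPLITTING ALGORITHM FOR INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Luo's strong convergence theorem for an inertial viscosity version of Tseng's algorithm. The setting is a solvable inclusion for the sum of a Lipschitz continuous monotone operator and a maximal monotone operator in a real Hilbert space, under parameter conditions implied by Luo's. The proof estimates the viscosity update only once. It needs no preliminary proof of boundedness, no recursion for the squared error, and no auxiliary lemma on real sequences.

**Keywords.** Tseng's splitting algorithm; Inertial algorithm; Viscosity method; Monotone inclusion; Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a Lipschitz continuous monotone operator $A:H\to H$ and a maximal monotone operator $B:H\to2^H$, we look for $x^*\in H$ with

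$$0\in(A+B)x^*. \tag{1.1}$$

We write $\Omega$ for the set of such points and assume that it is nonempty.

The forward-backward method of Lions and Mercier [7] need not converge under these hypotheses. In [14], Tseng added a second forward step and obtained weak convergence. In [5], Gibali and Thong gave strongly convergent variants with self-adaptive step sizes. In [8], Luo combined such step sizes with inertia and with the anchoring technique of Halpern [6] and Moudafi [10]. The main result, [8, Theorem 3.1], says that the iterates converge in norm to the point $p=P_\Omega f(p)$, where $f$ is a given contraction. It assumes that the anchoring weights $\alpha_n$ tend to zero and have infinite sum, that the inertial displacements are $o(\alpha_n)$, and that the weights of the Tseng step stay away from zero.

The direct proofs of such theorems known to us share a plan. One shows that the iterates are bounded, derives recursive inequalities for $\|x_n-p\|^2$, and applies a lemma on real sequences to handle the lack of monotonicity. The usual tools are Maingé's lemma [9] together with Xu's lemma [16], or the lemma of Saejung and Yotkaew [11], which is used in [8]. In [13], Tan, Zhou and Li followed a compact version of this plan for an inertial fixed point iteration. In [3], Barros, Guigues, Behling and Santos treated Halpern iterations in $\mathbb R^n$ with another sequence lemma, proved by examining the indices at which a fixed level is crossed. Short derivations are also possible from general convergence theorems for strongly quasinonexpansive sequences, see [1, 2], but the difficulty then lies in the quoted theorem.

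In this paper, we show that the estimate normally used only for boundedness already gives convergence, provided that one inner product in it is left unestimated. We pair the update with the unit vector in the direction of $x_{n+1}-p$. The resulting inequality implies that, for a constant $c>0$ and every $\varepsilon>0$,

$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n-p\|\}\quad\text{for all large }n,$$

and convergence follows at once. This proves Theorem 3.1 of [8] in full, as well as its line search version, Theorem 3.2 of [8].

Several ingredients are borrowed. The idea of examining the indices at which the error fails to decrease is Maingé's [9]; see also [3, 11]. Keeping a residual divided by $\alpha_n$ in the estimate is a known device, which we recall from work such as [15]. Our three lemmas are known facts, and we prove them in full. The contribution is the argument for Theorem 3.1.

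Section 2 collects the background. Section 3 states the algorithms and proves their convergence. Section 4 contains an example and a comparison of proofs, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. An operator $T:H\to2^H$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in Ty$ and $v'\in Ty'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. Besides Banach's contraction principle, we use only the following textbook facts; see [4].

1. If $B$ is maximal monotone and $s>0$, then $(I+sB)^{-1}$ is a single-valued nonexpansive map defined on all of $H$.
2. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $x\in H$ and $z\in C$.
3. Every bounded sequence has a weakly convergent subsequence. If $v_n\to v$ and $y_n\rightharpoonup y$, then $\langle v_n,y_n\rangle\to\langle v,y\rangle$.

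The next lemma is usually deduced from the maximal monotonicity of $A+B$. A direct proof is short.

**Lemma 2.1.** *Let $A:H\to H$ be monotone and $L$-Lipschitz continuous with $L>0$, and let $B:H\to2^H$ be maximal monotone. Then $\Omega=(A+B)^{-1}(0)$ is closed and convex. If $v_n\in(A+B)y_n$, $v_n\to0$ and $y_n\rightharpoonup z$, then $z\in\Omega$.*

*Proof.* We show that $z\in\Omega$ if and only if

$$\langle v,y-z\rangle\ge0\quad\text{whenever }v\in(A+B)y. \tag{2.1}$$

Necessity follows from the monotonicity of $A+B$. Conversely, assume (2.1), put $s=1/(2L)$, and let $y$ be the fixed point of the contraction $y\mapsto(I+sB)^{-1}(z-sAy)$. Then $(z-y)/s\in(A+B)y$. So (2.1) forces $y=z$, and hence $0\in(A+B)z$.

By (2.1), $\Omega$ is an intersection of closed convex sets. For the last assertion, pass to the limit in $\langle v-v_n,y-y_n\rangle\ge0$ to obtain (2.1). □

## 3. Main results

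We work under the following hypotheses.

**Assumption 3.1.** The operator $A:H\to H$ is monotone and $L$-Lipschitz continuous with $L>0$, the operator $B:H\to2^H$ is maximal monotone, and $\Omega\ne\emptyset$.

**Assumption 3.2.** The numbers $\alpha_n,\gamma_n>0$ and $\beta_n,\delta_n\ge0$ satisfy

$$\alpha_n+\beta_n+\gamma_n=1,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\frac{\delta_n}{\alpha_n}\to0,\qquad\frac{\alpha_n}{\gamma_n}\to0.$$

**Assumption 3.3.** The map $f:H\to H$ is $\rho$-Lipschitz continuous for some $\rho\in[0,1)$.

---

**Algorithm 1** (Luo [8, Algorithm 2])

**Initialization:** Fix $\theta,\mu\in(0,1)$, a first step size $\lambda_1>0$, and $x_0,x_1\in H$.

**Iterative steps:** For $n=1,2,\dots$, do the following.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

**Step 2.** Put

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n).$$

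**Step 3.** Put

$$z_n=y_n-\lambda_n(Ay_n-Aw_n),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nw_n+\gamma_nz_n,$$

and

$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n\right\},&Aw_n\ne Ay_n,\\[2mm] \lambda_n,&Aw_n=Ay_n.\end{cases} \tag{3.1}$$

---

**Remark 3.1.** In [8], it is assumed that $\alpha_n\to0$ and $\liminf\gamma_n>0$. These conditions imply $\alpha_n/\gamma_n\to0$, so Assumption 3.2 covers all the parameters allowed there. Since $\gamma_n\le1$, Assumption 3.2 still gives $\alpha_n\to0$.

The algorithm in [8] stops if $w_n=y_n$, in which case $y_n\in\Omega$ by Step 2. We let the iteration continue, so every infinite sequence generated in [8] is covered.

The following two lemmas record the standard properties of Tseng's step; see [5, 8, 14]. They express that it is a relative-error proximal step in the sense of Solodov and Svaiter [12].

**Lemma 3.1.** *Under Assumption 3.1, there are $\lambda>0$, $\sigma\in(0,1)$ and $n_0$ such that the sequences of Algorithm 1 satisfy*

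$$\lambda_n\ge\lambda\quad\text{and}\quad\|z_n-y_n\|\le\sigma\|w_n-y_n\|\qquad(n\ge n_0). \tag{3.2}$$

*Proof.* By (3.1), $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n$. Thus $\lambda_n$ decreases to a limit $\lambda\ge\min\{\mu/L,\lambda_1\}>0$, and $\lambda_n/\lambda_{n+1}\to1$. Again by (3.1),

$$\|z_n-y_n\|=\lambda_n\|Aw_n-Ay_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|.$$

So any $\sigma\in(\mu,1)$ will do. □

**Lemma 3.2.** *Suppose that Assumption 3.1 and (3.2) hold. Then $v_n:=(w_n-z_n)/\lambda_n\in(A+B)y_n$ and, for $p\in\Omega$ and $n\ge n_0$,*

$$(1-\sigma^2)\|w_n-y_n\|^2\le\|w_n-p\|^2-\|z_n-p\|^2. \tag{3.3}$$

*Proof.* The definition of $y_n$ gives $w_n-y_n-\lambda_nAw_n\in\lambda_nBy_n$. Adding $\lambda_nAy_n$ proves the first assertion. Expanding both squares about $y_n$ gives

$$\|w_n-p\|^2-\|z_n-p\|^2=\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\lambda_n\langle v_n,y_n-p\rangle.$$

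The last term is nonnegative because $A+B$ is monotone and $0\in(A+B)p$. Now apply (3.2). □

**Theorem 3.1.** *Under Assumptions 3.1–3.3, every sequence $\{x_n\}$ generated by Algorithm 1 converges in norm to the unique point $p$ with $p=P_\Omega f(p)$.*

*Proof.* By Lemma 2.1, $P_\Omega\circ f$ is a well-defined contraction, so $p$ exists and is unique. Put

$$u=f(p)-p,\qquad c=\frac{1-\rho}{2},\qquad d_n=\|x_n-p\|,\qquad g_n=\|w_n-p\|-\|z_n-p\|.$$

By (3.3), $g_n\ge0$ for $n\ge n_0$. Fix $\varepsilon>0$ and let

$$S=\bigl\{n\ge n_0:\ d_{n+1}>\max\{\varepsilon,\ (1-c\alpha_n)d_n\}\bigr\}.$$

**Step 1. An inequality on $S$.** For $n\in S$, take the inner product of

$$x_{n+1}-p=\alpha_nu+\alpha_n(f(x_n)-f(p))+\beta_n(w_n-p)+\gamma_n(z_n-p)$$

with the unit vector $e_n=(x_{n+1}-p)/d_{n+1}$. The Cauchy–Schwarz inequality and the bound $\|w_n-p\|\le d_n+\delta_n$ give

$$\begin{aligned}d_{n+1}&\le\alpha_n\langle u,e_n\rangle+\alpha_n\rho d_n+(1-\alpha_n)\|w_n-p\|-\gamma_ng_n\\&\le\alpha_n\langle u,e_n\rangle+(1-2c\alpha_n)d_n+\delta_n-\gamma_ng_n.\end{aligned} \tag{3.4}$$

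Since $d_{n+1}>(1-c\alpha_n)d_n$, it follows that

$$c\,d_n+\frac{\gamma_n}{\alpha_n}\,g_n\le\langle u,e_n\rangle+\frac{\delta_n}{\alpha_n}\qquad(n\in S). \tag{3.5}$$

**Step 2. The set $S$ is finite.** Suppose that it is infinite. In this step, all bounds and limits are taken along $S$.

The right side of (3.5) is bounded, and both terms on the left are nonnegative. Hence $d_n$ is bounded, and $g_n\to0$ because $\alpha_n/\gamma_n\to0$. In particular, $w_n$ and $f(x_n)$ are bounded, and (3.3) gives

$$(1-\sigma^2)\|w_n-y_n\|^2\le2\|w_n-p\|\,g_n\to0.$$

By (3.2), $z_n-w_n\to0$ and $v_n\to0$. Consequently,

$$x_{n+1}-w_n=\alpha_n(f(x_n)-w_n)+\gamma_n(z_n-w_n)\to0.$$

Pass to an infinite subset of $S$ along which $w_n\rightharpoonup z$ for some $z\in H$. Then $y_n\rightharpoonup z$, so $z\in\Omega$ by Lemma 2.1. Also $x_{n+1}\rightharpoonup z$, and $p=P_\Omega f(p)$ gives

$$\langle u,x_{n+1}-p\rangle\to\langle u,z-p\rangle\le0.$$

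Since $d_{n+1}>\varepsilon$, this implies $\limsup\langle u,e_n\rangle\le0$. Now (3.5) forces $d_n\to0$, and (3.4) yields the contradiction

$$\varepsilon<d_{n+1}\le\alpha_n\|u\|+d_n+\delta_n\to0.$$

**Step 3. Convergence.** Choose $N\ge n_0$ larger than every element of $S$. Then $d_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)d_n\}$ for all $n\ge N$. By induction,

$$d_{n+1}\le\max\Bigl\{\varepsilon,\ d_N\prod_{k=N}^n(1-c\alpha_k)\Bigr\}\qquad(n\ge N).$$

The product tends to zero because $\sum\alpha_k=\infty$. Thus $d_n\le\varepsilon$ for all large $n$. As $\varepsilon>0$ was arbitrary, $x_n\to p$. □

The step size rule entered only through (3.2). The same proof therefore covers the line search variant.

---

**Algorithm 2** (Luo [8, Algorithm 3])

Fix $\tau>0$ and $l\in(0,1)$. Run Algorithm 1 without rule (3.1), taking instead for $\lambda_n$ the largest $t\in\{\tau,\tau l,\tau l^2,\dots\}$ such that

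$$t\|Aw_n-Ay_n(t)\|\le\mu\|w_n-y_n(t)\|,\qquad y_n(t):=(I+tB)^{-1}(w_n-tAw_n). \tag{3.6}$$

---

**Theorem 3.2.** *Under Assumptions 3.1–3.3, Algorithm 2 is well defined, and its iterates $x_n$ converge in norm to $p=P_\Omega f(p)$.*

*Proof.* Every $t\in(0,\mu/L]$ satisfies (3.6). So the search terminates, and either $\lambda_n=\tau$ or $\lambda_n/l>\mu/L$. Hence (3.2) holds with $\lambda=\min\{\tau,\mu l/L\}$, $\sigma=\mu$ and $n_0=1$. Lemma 3.2 and the proof of Theorem 3.1 now apply unchanged. □

## 4. Example and comparison

The algorithms are those of [8], where numerical experiments can be found. Here we illustrate the condition $\alpha_n/\gamma_n\to0$ by an exact computation and then compare the two proofs.

**Example 4.1.** Take $H=\mathbb R$, $A=0$, $Bx=\{x\}$ and $f\equiv1$, so that $\Omega=\{0\}$ and $p=0$. Let $\lambda_1=1$, $\theta_n=\delta_n=0$, $\alpha_n=1/(n+3)$ and $\beta_n=1-\alpha_n-\gamma_n$. Algorithm 1 gives $y_n=z_n=x_n/2$ and

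$$x_{n+1}=\alpha_n+\left(1-\alpha_n-\frac{\gamma_n}{2}\right)x_n.$$

If $\gamma_n=\sqrt{\alpha_n}$, then $x_n\to0$ by Theorem 3.1, although the condition $\liminf\gamma_n>0$ of [8] fails. If $\gamma_n=2\alpha_n$ and $x_1=1/2$, then $x_n=1/2$ for all $n\ge1$. So the condition $\alpha_n/\gamma_n\to0$ cannot be replaced by boundedness of this ratio, even when $\alpha_n\to0$.

Both proofs use the basic properties of Tseng's step and identify one weak limit. Table 1 lists what else they require.

**Table 1.** The two proofs of Theorem 3.1

| Ingredient | Proof in [8] | Present proof |
|---|---|---|
| Boundedness of the whole sequence | Proved first, by induction | Not needed in advance |
| Estimates of $\Vert x_{n+1}-p\Vert$ | One | One, namely (3.4) |
| Estimates of $\Vert x_{n+1}-p\Vert^2$ | Two, namely (3.18) and (3.19) there | None |
| Inertial term | Triangle inequality and a cross-term estimate | Triangle inequality |
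| Final step | Lemma of Saejung and Yotkaew [11], quoted | $\prod(1-c\alpha_k)\to0$ |

If $\langle u,e_n\rangle$ is replaced by $\|u\|$ and the term $-\gamma_ng_n$ is dropped, then (3.4) becomes the usual boundedness estimate. Keeping these two terms leads to (3.5), which gives in turn the boundedness, the vanishing residual and the convergence along $S$.

## 5. The conclusion

We reproved Luo's two strong convergence theorems for solvable monotone inclusions with a Lipschitz continuous single-valued part. The conditions $\alpha_n\to0$ and $\liminf\gamma_n>0$ were needed only through their consequence $\alpha_n/\gamma_n\to0$. Beyond the standard facts in the three lemmas, the proof consists of one Cauchy–Schwarz estimate, one weakly convergent subsequence and one infinite product.

## References

[1] K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space, arXiv:1709.08901 (2017).

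[2] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), Article ID 17.

[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[5] A. Gibali, D.V. Thong, Tseng type methods for solving inclusion problems and its applications, Calcolo 55 (2018), 49.

[6] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[7] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964-979.

[8] Y. Luo, An inertial splitting algorithm for solving inclusion problems and its applications to compressed sensing, J. Appl. Numer. Optim. 2 (2020), 279-295.

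[9] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899-912.

[10] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46-55.

[11] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

[12] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323-345.

[13] B. Tan, Z. Zhou, S. Li, Strong convergence of modified inertial Mann algorithms for nonexpansive mappings, arXiv:2001.07346 (2020).

[14] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.

[15] Y. Wang, F. Wang, Strong convergence of the forward-backward splitting method with multiple parameters in Hilbert spaces, Optimization 67 (2018), 493-505.

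[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.
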